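# The Metropolized adaptive subspace algorithm without truncation: an exact convergence criterion and sharp rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Metropolized Adaptive Subspace (MAdaSub) algorithm for Bayesian variable selection is known to be ergodic when its proposal probabilities are truncated to $[\epsilon,1-\epsilon]$ with $\epsilon>0$. We determine its behaviour without truncation, for every posterior model distribution. The law of large numbers holds if and only if an explicit exponent $\kappa$ is positive, which is the case whenever the admissible models are connected by additions and deletions of single variables. The algorithm is then ergodic and satisfies a strong law and a central limit theorem. The same exponent gives the rate of convergence. If all models are admissible, $\kappa$ is the smallest pseudo-count of the adaptation scheme and the mean squared error has exact order $t^{-\min(1,\kappa)}$. For $\kappa<1$ and asymmetric initial proposal probabilities, the total variation error has exact order $t^{-\kappa}$. The upper bounds are uniform in $\epsilon$, and these results extend to the parallel algorithm.

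## 1 Introduction

Bayesian variable selection with $p$ covariates leads to a posterior distribution on $2^p$ models, which usually has to be explored by Markov chain Monte Carlo (MCMC). Adaptive methods learn a proposal during the run. The MAdaSub algorithm of Staerk, Kateri and Ntzoufras (2021) proposes each variable independently, with probability equal to a smoothed version of its past inclusion frequency.

This rule reinforces itself: a variable that has rarely been sampled is rarely proposed. Staerk et al. (2021), like Griffin et al. (2021), therefore keep the proposal probabilities at distance $\epsilon>0$ from zero and one. Their main theorem gives ergodicity and a weak law of large numbers under this restriction. Its proof uses a minorization constant proportional to $\epsilon^{2p}$, so it gives no information as $\epsilon\to0$. They leave the speed of convergence as a question for further research.

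In this work we remove the truncation and find the rate of convergence. The untruncated algorithm can remain for a long time in a subspace $F$ of models in which some variables are always included or always excluded. We show that it stays there for $t$ iterations with probability of order $t^{-\kappa(F)}$ or more, for an explicit $\kappa(F)$, and that these episodes are the only obstacle to convergence at the usual Monte Carlo rate.

Section 2 defines the algorithm and the exponent. Section 3 states the main results (Theorems 1 and 3) and relates them to earlier work. Section 4 treats the parallel algorithm. Section 5 contains examples and a lower bound on the mixing time in high dimensions, and Section 6 is a discussion. Detailed proofs are given in the Appendix.

## 2 The setting

Let $\mathcal M$ be the set of subsets of $\{1,\dots,p\}$, and let $\pi$ be any probability distribution on $\mathcal M$. Its support $\Omega$ is the set of admissible models, and we assume $|\Omega|\ge2$. Write $\pi(g)=\sum_S\pi(S)g(S)$, $\pi_j=\pi(\{S:j\in S\})$ and $r^*=(\pi_1,\dots,\pi_p)$. For $r\in[0,1]^p$ put
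$$q(V;r)=\prod_{j\in V}r_j\prod_{j\notin V}(1-r_j).$$

MAdaSub has parameters $r^{(0)}\in(0,1)^p$, $L_j>0$ and $\epsilon\in[0,\frac12)$, and starts from a model $S^{(0)}\in\Omega$. Iteration $t\ge1$ has three steps.

1. Project each coordinate of $r^{(t-1)}$ onto $[\epsilon,1-\epsilon]$ to obtain $\tilde r$, and draw $V^{(t)}\sim q(\cdot;\tilde r)$.
2. Set $S^{(t)}=V^{(t)}$ with probability
$$\min\Big\{1,\frac{\pi(V^{(t)})\,q(S^{(t-1)};\tilde r)}{\pi(S^{(t-1)})\,q(V^{(t)};\tilde r)}\Big\},$$
and otherwise set $S^{(t)}=S^{(t-1)}$.
3. Set $r_j^{(t)}=\big(L_jr_j^{(0)}+\sum_{i=1}^t\mathbf 1\{j\in S^{(i)}\}\big)/(L_j+t)$ for all $j$.

The untruncated algorithm is the case $\epsilon=0$. We call
$$a_j=L_jr_j^{(0)},\qquad b_j=L_j(1-r_j^{(0)})$$
the *pseudo-counts*.

A *subspace* is a set $[A,B]=\{S:A\subseteq S\subseteq B\}$. The variables in $A$ and those outside $B$ are *fixed* in it. The *span* of a nonempty family of models is the smallest subspace containing it. Let $\mathfrak S$ be the set of spans of nonempty subsets of $\Omega$, and let $F^*$ be the span of $\Omega$.

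For $F=[A,B]\in\mathfrak S$, let $\pi_F=\pi(\cdot\mid F)$, let $r_F$ be the vector of inclusion probabilities of $\pi_F$, and let $q_F=q(\cdot;r_F)$. The support of $q_F$ is exactly $F$. Define
$$\kappa(F)=\sum_{j\notin B}a_j\,q_F\big(\{S:S\cup\{j\}\in\Omega\}\big)+\sum_{j\in A}b_j\,q_F\big(\{S:S\setminus\{j\}\in\Omega\}\big),\tag{1}$$
$$\kappa=\min\{\kappa(F):F\in\mathfrak S,\ F\ne F^*\}.$$
Subspaces attaining this minimum are called *critical*. Let $m$ be the largest number of members in a chain of nested critical subspaces, and put
$$\rho_t=t^{-\kappa}(\log t)^{m-1}.$$

**Remark 2.1.** Let $\partial F$ be the set of models in $\Omega\setminus F$ that differ from a model of $F$ in one variable. Then $\kappa(F)>0$ if and only if $\partial F\neq\emptyset$. Thus the condition $\kappa>0$ depends only on $\Omega$. It holds if $\Omega$ is connected under single additions and deletions, as it is under an upper bound on the model size, with or without forced variables.

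If $\Omega=\mathcal M$, all probabilities in (1) equal one. The critical subspaces then fix a single variable, and
$$\kappa=\min_j\min\{a_j,b_j\},\qquad m=1.\tag{2}$$

## 3 The MAdaSub algorithm without truncation

### 3.1 Serial version

Write $\hat g_t=t^{-1}\sum_{i=1}^tg(S^{(i)})$ for $g:\Omega\to\mathbb R$. The algorithm is *ergodic* if the law of $S^{(t)}$ tends to $\pi$ from every starting model in $\Omega$. Our first result lists all possible limits of the sample averages.

**Theorem 1.** *Let $\epsilon=0$, and let $r^{(0)}\in(0,1)^p$, $L_j>0$ and $S^{(0)}\in\Omega$ be arbitrary.*

*(a) There is a random $F_\infty\in\mathfrak S$ such that, almost surely, $\hat g_t\to\pi_{F_\infty}(g)$ for all $g$. For $F\in\mathfrak S$, we have $\mathbb P(F_\infty=F)>0$ if and only if $\kappa(F)=0$.*

*(b) If $\kappa>0$, then MAdaSub is ergodic and satisfies the strong law of large numbers. If $\kappa=0$, then even the weak law fails.*

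**Corollary 2.** *If $\Omega$ is connected under single additions and deletions, the untruncated algorithm is ergodic for all tuning parameters, and $r_j^{(t)}\to\pi_j$ almost surely for every $j$.*

To state the rates, let $f^{(t)}$ be the vector of empirical inclusion frequencies, and define
$$d(t)=\sup_{s\ge t}\big\|\mathbb P(S^{(s)}\in\cdot)-\pi\big\|_{TV},\qquad e_\nu(t)=\mathbb E\|f^{(t)}-r^*\|_2^\nu .$$
The supremum is taken because the distance need not be monotone for an adaptive chain. Let $P_*$ be the kernel of the independence sampler with the ideal proposal $q(\cdot;r^*)$, and let $\sigma^2(g)$ be its asymptotic variance for $g$.

**Theorem 3.** *Let $\kappa>0$ and $\nu\ge2$.*

*(a) There is a constant $C$ such that, for all $\epsilon\in[0,\frac12)$, $t\ge2$ and $|g|\le1$,*
$$d(t)\le C(t^{-1}+\rho_t),\qquad \mathbb E|\hat g_t-\pi(g)|^\nu\le C(t^{-\nu/2}+\rho_t).$$

*(b) Let $\epsilon=0$. Then $\sqrt t\,(\hat g_t-\pi(g))$ converges in distribution to $N(0,\sigma^2(g))$. If $\kappa>1$, then also $t\,\mathbb E(\hat g_t-\pi(g))^2\to\sigma^2(g)$.*

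*(c) Let $\epsilon=0$. There is $c>0$ such that, for all large $t$,*
$$e_\nu(t)\ge c\,(t^{-\nu/2}+t^{-\kappa}).$$
*If $\kappa<1$ and some model of $\Omega$ lies in all critical subspaces, then also $d(t)\ge c\,t^{-\kappa}$.*

When $\Omega=\mathcal M$ and no $r_j^{(0)}$ equals $\frac12$, the model $\{j:r_j^{(0)}>\frac12\}$ lies in all critical subspaces. Writing $\asymp$ for equality up to constant factors, we obtain the following.

**Corollary 4.** *Let $\Omega=\mathcal M$ and $\epsilon=0$, with $\kappa$ given by (2). Then $e_\nu(t)\asymp t^{-\min(\nu/2,\kappa)}$ for every $\nu\ge2$. If $\kappa\ge1$, then $d(t)=O(1/t)$. If $\kappa<1$ and $r_j^{(0)}\neq\frac12$ for all $j$, then $d(t)\asymp t^{-\kappa}$.*

There is therefore a transition at $\kappa=1$. Above it, the mean squared error is asymptotically that of the sampler which knows $r^*$. Below it, the ratio of the two errors diverges, although both samplers obey the same central limit theorem.

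For $r_j^{(0)}=\bar s/p\le\frac12$ and $L_j=L$, formula (2) gives $\kappa=L\bar s/p$. Staerk et al. (2021) recommend $\bar s\in[2,10]$ and $L\in[p/2,2p]$ from experiments with $\epsilon=1/p$. All these choices have $\kappa\ge1$.

### 3.2 Comparison to related results

The closest result is Theorem 1 of Staerk et al. (2021), which is derived from the conditions of Roberts and Rosenthal (2007). For a fixed $\epsilon>0$, a strong law and a central limit theorem also follow from general theory; see Andrieu and Moulines (2006) and Laitinen and Vihola (2024, Theorem 9 and Lemma 18). We do not claim these as new.

For $\epsilon=0$, the kernels are not simultaneously uniformly ergodic. Saksman and Vihola (2010), Fort et al. (2011) and Andrieu and Vihola (2014) allow the ergodicity constants to deteriorate sufficiently slowly. Here, however, the probability of proposing a given model can be of order $t^{-p}$, and Theorem 1 shows that convergence can really fail. Chotard (2026) replaces compactness by tightness of the adapted parameters, which in our problem is the main thing to be proved. The adaptive independence sampler of Holden et al. (2009) does not use the current state for adaptation, so it does not cover MAdaSub. Vihola (2011) studied the analogous question of removing the covariance lower bound in the adaptive Metropolis algorithm.

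Rates for the marginal laws of adaptive chains appear in Andrieu and Atchadé (2007), Atchadé and Wang (2015) and Brown and Rosenthal (2024). In particular, Atchadé and Wang obtain the rate $1/t$ for a sampler driven by an auxiliary chain. To our knowledge, the criterion in Theorem 1 and the exponent (1) are new.

We use two established techniques: the Poisson equation decomposition of Andrieu and Moulines (2006), and the ordering of coupled independence samplers by importance weight (see Corcoran and Tweedie, 2002). There is also an analogy with urns. Without the acceptance step, each coordinate would be a Pólya urn (see Pemantle, 2007). It would omit variable $j$ for $t$ steps with probability of order $t^{-a_j}$, but its frequencies would have a random limit. Our main new estimate, Lemma A.2, shows that the acceptance step restores a neglected model to a frequency of constant order within one doubling of time, as soon as its proposal probability is well above $1/t$.

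## 4 Parallelization of the untruncated algorithm

In the parallel algorithm of Staerk et al. (2021), $K$ workers exchange their counts every $T$ iterations. Worker $k$ has its own tuning parameters and a starting model in $\Omega$. With $t'=T\lfloor t/T\rfloor$, it replaces step 3 by
$$r_j^{(k,t)}=\frac{L_j^{(k)}r_j^{(k,0)}+\sum_{i=1}^t\mathbf 1\{j\in S^{(k,i)}\}+\sum_{l\ne k}\sum_{i=1}^{t'}\mathbf 1\{j\in S^{(l,i)}\}}{L_j^{(k)}+t+(K-1)t'}.\tag{3}$$
Given the past, the workers move independently. Denote their pseudo-counts by $a_j^{(k)}$ and $b_j^{(k)}$.

**Theorem 5.** *For all $K,T\ge1$, Theorems 1 and 3 hold for the chain of each worker, with a common limit $F_\infty$, provided that (1) is computed from*
$$a_j=\frac1K\sum_{k=1}^Ka_j^{(k)},\qquad b_j=\frac1K\sum_{k=1}^Kb_j^{(k)}.$$

Adding identically tuned workers thus leaves the exponent unchanged. There are $K$ times as many proposals, but each is $K$ times less likely to contain a variable that has not yet been sampled.

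## 5 Examples

### 5.1 Illustrative examples

*Fixed model size.* If all admissible models have the same size, each singleton subspace has empty boundary. Hence $\kappa=0$, and truncation is needed.

*Disconnected support.* Let $\Omega=\{\emptyset,\{1\},\{1,2\}\}\cup\{\{2,3\},\{2,3,4\},\{3,4\}\}$. An add-delete sampler cannot pass between these two components. A subspace containing only part of a component has nonempty boundary. The spans of the two components have $\{2,3\}$ and $\emptyset$, respectively, in their boundaries. So $\kappa>0$, and the untruncated algorithm is ergodic.

*One variable.* Let $p=1$ and $\epsilon=0$. If $\pi_1=r_1^{(0)}=\frac12$, then $S^{(t)}\sim\pi$ for all $t\ge1$ by symmetry. The lower bound for $d(t)$ therefore requires some extra assumption. If instead $\kappa>1$, we show in Appendix C that
$$t\,\big(\mathbb P(1\in S^{(t)})-\pi_1\big)\longrightarrow\pi_1-\tfrac12.\tag{4}$$
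So the term $t^{-1}$ in Theorem 3(a) cannot be improved in general.

### 5.2 High-dimensional posteriors

The constants in Theorem 3 depend on $p$ and $\pi$. The next result holds for every posterior and limits how small they can be.

**Proposition 6.** *Consider serial MAdaSub with $L_j=L$ and $\epsilon\le1/p$. Put $z=\max\{|S^{(0)}|,\,1+\sum_jr_j^{(0)}\}$. For every $t\ge3$, with probability at least $1-1/t$,*
$$\sqrt{|S^{(t)}|}\le\sqrt z+2\sqrt{\log t}\,\big(1+\log(1+t/L)\big).$$

Suppose that $L\ge1$, $z\le s/4$ and $\pi(|S|\ge s)\ge\frac12$, with $s$ large. Then $d(t)\ge\frac14$ for all $t\le\exp(cs^{1/3})$, where $c>0$ is an absolute constant. From such a sparse start, mixing in time polynomial in $p$ requires $s=O(\log^3p)$.

For example, take the uniform posterior, $S^{(0)}=\emptyset$, $r_j^{(0)}=2/p$ and $L=p$. The ideal sampler mixes in one step, while MAdaSub needs at least $\exp(cp^{1/3})$ steps.

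## 6 Discussion

Truncation is unnecessary for the validity of MAdaSub exactly when $\kappa>0$. In that case the pseudo-counts already supply enough exploration. For $\kappa>1$, learning the proposal costs nothing in asymptotic mean squared error.

Two questions remain. If $m>1$, which requires a restricted support, our upper and lower bounds differ by a power of $\log t$. Also, Proposition 6 excludes general polynomial bounds in $p$, but does not decide which sparse posteriors admit them.

## Appendix A. Stability of the MAdaSub algorithm

We treat the parallel algorithm throughout Appendices A and B. The serial algorithm is the case $K=1$.

**Notation A.1.** Write $X_t^k=S^{(k,t)}$. Let $q_t^k$ and $P_t^k$ be the proposal and the kernel on $\Omega$ that worker $k$ uses in the step from $t$ to $t+1$. We omit $k$ when considering a single, arbitrary worker. Let $\mathcal F_t$ be the history of all workers up to time $t$, and put
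$$Q_t(V)=\min_kq_t^k(V),\qquad N_t(V)=\sum_{k=1}^K\sum_{s=1}^t\mathbf 1\{X_s^k=V\}.$$
Norms are supremum norms and the associated operator norms.

Positive constants $c,C$ may change from line to line. They, and the meaning of "large $t$", may depend on $p,\pi,K,T$, the initial model, the pseudo-counts and the fixed numbers $\eta,\nu$. They never depend on $\epsilon$, on time or on the subsequent path.

For distinct $S,V\in\Omega$,
$$P_t(S,V)=\min\Big\{q_t(V),\,q_t(S)\frac{\pi(V)}{\pi(S)}\Big\},\qquad P_t(S,S)\ge q_t(S).\tag{5}$$
In particular, every finite path in $\Omega$ has positive probability, and
$$\pi(V)q_t(S)q_t(V)\le P_t(S,V)\le q_t(V),\qquad 1-P_t(V,V)\le\frac{q_t(V)}{\pi(V)}.\tag{6}$$

We use the inequality of Freedman (1975). If a martingale $M$ starts at zero, has increments bounded by $R$, and has total conditional variance at most $v$ up to time $n$, then
$$\mathbb P(|M_n|\ge x)\le2\exp\Big(-\frac{x^2}{2(v+Rx)}\Big).\tag{7}$$

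**Lemma A.1.** *The following hold on every path, for $t\ge1$ and $V\in\mathcal M$.*

*(a) For each worker there are deterministic nondecreasing numbers $D_t\asymp t^p$ such that $D_tq_t(V)$ is nondecreasing. Moreover $q_t(V)\asymp Q_t(V)$, and $Q_s(V)\ge c\,q_t(V)$ for $t\le s\le4t$.*

*(b) $\|q_{t+1}-q_t\|+\|P_{t+1}-P_t\|\le C/t$.*

*(c) If $V$ lies in the span of $\mathcal A\subseteq\Omega$, then $Q_t(V)\ge c\,(\min_{S\in\mathcal A}N_t(S)/t)^p$.*

*(d) For every $x>0$, at most $Cx^{1/p}t$ times $s\in[t,2t)$ satisfy $q_s(X_s)\le x$.*

*Proof.* Let $N_{t,j}(V)$ be the number of samples at times $1,\dots,t$, over all workers, that agree with $V$ on variable $j$. By (3), the $j$th factor of $q_t(V)$ is the median of $\epsilon$, $1-\epsilon$ and a ratio $Y_{t,j}/D_{t,j}$. The denominator is deterministic, nondecreasing and equal to $Kt+O(1)$. The numerator is nondecreasing, bounded below by a positive constant, and equal to $N_{t,j}(V)+O(1)$. Hence
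$$j\text{th factor of }q_t(V)\ \asymp\ \max\{\epsilon,(1+N_{t,j}(V))/t\}.\tag{8}$$

Multiplying this factor by $D_{t,j}$ gives the median of three nondecreasing sequences. Together with (8), this proves (a) for $D_t=\prod_jD_{t,j}$. Each factor changes by $O(1/t)$ in one step, so (b) follows from (5).

In (c), for each $j$ some $S\in\mathcal A$ agrees with $V$ on $j$, and (8) applies.

For (d), fix $V$ and let $s$ be the last of the times in question with $X_s=V$. The number of these times spent at $V$ is at most $N_s(V)$. By (c) with $\mathcal A=\{V\}$, this is at most $Cx^{1/p}t$. Now sum over $V$. ∎

The next lemma needs no mixing assumption. It compares entries into a model with exits from it, after weighting both by the inverse proposal probability.

**Lemma A.2.** *There is $\delta>0$ such that, for all $V\in\Omega$ and $t\ge1$,*
$$\mathbb P(N_{2t}(V)<\delta t\mid\mathcal F_t)\le C\exp(-c\,t\,q_t(V)).$$

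*Proof.* For $s\ge t$ put
$$I_s=\mathbf 1\{X_s=V\},\qquad h_s=\frac{D_t}{D_sq_s(V)},\qquad \xi_s=h_s(I_{s+1}-I_s).$$
All sums below run over $t\le s<2t$. By Lemma A.1(a), $h_s$ is nonincreasing and $c\le h_sq_s(V)\le1$ in this range. Summation by parts gives $\sum\xi_s\le h_t$. By (6),
$$\mathbb E[\xi_s\mid\mathcal F_s]\ge c\,q_s(X_s)-CI_s,\qquad \mathbb E[\xi_s^2\mid\mathcal F_s]\le Ch_t,\qquad|\xi_s|\le h_t.$$

Lemma A.1(d), applied with a small constant $x$, gives $\sum q_s(X_s)\ge ct$. Also $\sum I_s\le N_{2t}(V)$. So there are $\delta,c_1>0$ such that $N_{2t}(V)<\delta t$ implies $\sum\mathbb E[\xi_s\mid\mathcal F_s]\ge2c_1t$.

If $h_t\le c_1t$, this forces $\sum(\xi_s-\mathbb E[\xi_s\mid\mathcal F_s])\le-c_1t$. By (7), the conditional probability of that event is at most $2\exp(-ct/h_t)$, and $h_t=1/q_t(V)$. If $h_t>c_1t$, the claim holds after enlarging $C$. ∎

We next apply the standard perturbation arguments inside a subspace.

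**Lemma A.3.** *Let $F\in\mathfrak S$, $\eta>0$ and $|g|\le1$. On the event that $Q_t\ge\eta$ throughout $\Omega\cap F$, the following hold.*

*(a) There is a martingale $(M_u)_{t\le u\le2t}$, with $M_t=0$ and increments bounded by $C$, such that*
$$\Big|\sum_{s=t+1}^u\big(g(X_s)-\pi_F(g)\big)-M_u\Big|\le C+C\sum_{s=t}^{u-1}\big(\mathbf 1\{X_s\notin F\}+q_s(\Omega\setminus F)\big).$$

*(b) If $F=F^*$, then $|\mathbb E[g(X_u)\mid\mathcal F_t]-\pi(g)|\le C/t+Ce^{-c(u-t)}$ for $t\le u\le4t$.*

*Proof.* Let $P_{s,F}$ be the independence sampler on $\Omega\cap F$ with target $\pi_F$ and proposal $q_s$. By (5) and Lemma A.1(a), there is a constant $\beta\in(0,1)$ with $P_{s,F}(S,\cdot)\ge\beta\pi_F$ for $t\le s\le4t$. These kernels therefore preserve the $\pi_F$-centred functions and contract their norm by the factor $1-\beta$. With $\bar g=g-\pi_F(g)$, telescoping and Lemma A.1(b) give
$$\|P_{s,F}^i\bar g\|\le2(1-\beta)^i,\qquad\|(P_{s+1,F}^i-P_{s,F}^i)\bar g\|\le Ci(1-\beta)^{i-1}/s.\tag{9}$$

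(a) By (9), $\varphi_s=\sum_{i\ge0}P_{s,F}^i\bar g$ satisfies $\|\varphi_s\|\le C$, $\|\varphi_{s+1}-\varphi_s\|\le C/s$ and $\varphi_s-P_{s,F}\varphi_s=\bar g$. Extend $\varphi_s$ by zero to $\Omega$. From a model in $F$, the kernels $P_s$ and $P_{s,F}$ differ only through proposals in $\Omega\setminus F$. Hence
$$\bar g(X_s)=\varphi_s(X_s)-P_s\varphi_s(X_s)+O\big(\mathbf 1\{X_s\notin F\}+q_s(\Omega\setminus F)\big).$$
Take $M_u=\sum_{s=t}^{u-1}(\varphi_s(X_{s+1})-P_s\varphi_s(X_s))$. The remaining sum of the terms $\varphi_s(X_s)-\varphi_s(X_{s+1})$ is $O(1)$ by summation by parts. Shifting the range of the sum of $\bar g(X_s)$ by one costs another $O(1)$.

(b) Put $y_i=\mathbb E[(P_{u-i})^i\bar g(X_{u-i})\mid\mathcal F_t]$ for $0\le i\le u-t$. Then
$$y_i-y_{i+1}=\mathbb E\big[\big((P_{u-i})^i-(P_{u-i-1})^i\big)\bar g(X_{u-i})\,\big|\,\mathcal F_t\big].\tag{10}$$
By (9), the absolute values of these differences sum to at most $C/t$, and $|y_{u-t}|\le2(1-\beta)^{u-t}$. ∎

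For $F\in\mathfrak S$ and $\eta>0$, define the events
$$G_t(F,\eta)=\{Q_t(V)\ge\eta\text{ for all }V\in F\},$$
$$W_t(F)=\{Q_{2t}(V)<(2t)^{-3/4}\text{ for all }V\in\Omega\setminus F\},$$
$$U_t(F)=\{X_s^k\in F\text{ for all }k\text{ and }1\le s\le t\}.$$
Define also
$$\Delta_t(F)=\max_{k,V}\Big|\frac1t\sum_{s=1}^t\mathbf 1\{X_s^k=V\}-\pi_F(V)\Big|,\qquad\gamma=\frac1{4p},\qquad\theta_t=\Delta_t(F)+t^{-\gamma}.$$
We drop the arguments when they are clear. By (3), $r^{(k,t)}=r_F+O(\Delta_t+1/t)$. The next lemma identifies $2^{-\kappa(F)}$ as the probability of not escaping from $F$ while time doubles.

**Lemma A.4.** *Fix $F\in\mathfrak S$ and $\eta>0$. For large $t$ there is an event $E_t=E_t(F,\eta)\in\mathcal F_{2t}$ with $\mathbb P(E_t\mid\mathcal F_t)\le Ce^{-c\sqrt t}$, such that the following hold on $G_t$.*

*(a) On $W_t\setminus E_t$, we have $\Delta_u\le(t/u)\Delta_t+Ct^{-\gamma}$ for $t\le u\le2t$.*

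*(b) $\mathbb P(W_t\mid\mathcal F_t)\le2^{-\kappa(F)}+C\theta_t$.*

*(c) If $\epsilon=0$, then $U_{2t}\subseteq W_t$, and $\mathbb P(U_{2t}\mid\mathcal F_t)\ge2^{-\kappa(F)}-C\theta_t$ on $U_t$.*

*Proof.* Let $\tau$ be the first time $s\ge t$ at which $q_s^k(V)>C_0t^{-3/4}$ for some $k$ and some $V\in\Omega\setminus F$. By Lemma A.1(a), we can choose $C_0$ so that $W_t\subseteq\{\tau>2t\}$. In the rest of the proof, $s$ and $u$ lie in $[t,2t]$.

(a) For $u<\tau$, Lemma A.1(c) gives
$$\sum_{V\in\Omega\setminus F}N_u(V)\le Ct^{1-\gamma}.\tag{11}$$
So the error term in Lemma A.3(a) is $O(t^{1-\gamma})$ for $u<\tau$. Apply that lemma to each worker and to the indicator of each model. Let $E_t$ be the event that $G_t$ holds and one of these martingales exceeds $t^{3/4}$ in absolute value during $[t,2t]$. Inequality (7) and a union bound give the stated probability. Outside $E_t$,
$$\Delta_u\le(t/u)\Delta_t+Ct^{-\gamma}\qquad\text{for }u<\tau.\tag{12}$$
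This proves (a).

(b) We may assume $\partial F\ne\emptyset$ and $\tau>t$, since otherwise the claim is trivial. Each $V\in\partial F$ arises from a unique $S\in F$ by changing a unique fixed variable $j$. Since $q_s(S)\ge c$, relation (8) gives
$$Q_s(V)\ge c\max\{\epsilon,N_s(V)/s\}.\tag{13}$$
Taking $s=t$ shows that $\epsilon\le Ct^{-3/4}$.

Outside $E_t$ and for $s<\tau$, the truncated proposal probabilities are therefore $r_F+O(\theta_t)$, by (12). The factors of $q_s^k(V)$ other than the $j$th have product $q_F(S)+O(\theta_t)$. The $j$th factor is at least $a_j^{(k)}/(Ks+C)$ if $j\in V$, and at least $b_j^{(k)}/(Ks+C)$ otherwise. Summing over $V$ and $k$ and using (1), we obtain
$$\sum_kq_s^k(\partial F)\ge\frac{\kappa(F)-C\theta_t}{s}.\tag{14}$$

Before $\tau$, a worker in $F$ accepts every proposal in $\partial F$, by (5) and because $t$ is large. Let $\zeta>t$ be the first time at which a worker moves from $F$ to $\partial F$, and put
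$$\lambda_s=\mathbf 1\{s<\tau\}\sum_k\mathbf 1\{X_s^k\in F\}\,q_s^k(\partial F).$$
The workers move conditionally independently, so $\mathbf 1\{\zeta>u\}\exp(\sum_{s=t}^{u-1}\lambda_s)$ is a supermartingale in $u$. Take $h=\lceil\sqrt t\rceil$ and $u=2t-h$. On $W_t\setminus E_t$, (11) and (14) give $\sum_{s=t}^{u-1}\lambda_s\ge\kappa(F)\log2-C\theta_t$. Since $\theta_t\le2$, it follows that
$$\mathbb P\big(\{\zeta>u\}\cap W_t\setminus E_t\mid\mathcal F_t\big)\le2^{-\kappa(F)}+C\theta_t.$$

Now suppose that $\zeta\le u$ and $W_t$ occurs. Consider the worker of smallest index that moves from $F$ to some $V\in\partial F$ at time $\zeta$. If it stayed there for $h$ steps, (13) would give $Q_{2t}(V)\ge ct^{-1/2}$, contradicting $W_t$. So it leaves $V$ within $h$ steps, and does so before $\tau$. By (6), this has conditional probability at most $Cht^{-3/4}\le C\theta_t$. Adding the probability of $E_t$ proves (b).

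(c) Suppose that $U_s$ holds and that $V$ disagrees with $F$ on a fixed variable $j$. Then the $j$th factor of $q_s^k(V)$ equals $a_j^{(k)}/(Ks+O(1))$ or $b_j^{(k)}/(Ks+O(1))$. Thus $q_s^k(V)=O(1/s)$ on $\partial F$, and $q_s^k(V)=O(1/s^2)$ on the rest of $\Omega\setminus F$. In particular $U_s\subseteq\{\tau>s\}$ and $U_{2t}\subseteq W_t$.

The calculation leading to (14) now also gives an upper bound. For a constant $C_1$, on $U_s\setminus E_t$,
$$\sum_kq_s^k(\Omega\setminus F)\le\bar\lambda_s:=\frac{\kappa(F)+C_1\theta_t}{s}.\tag{15}$$
Let $\Lambda_u\in\mathcal F_u$ be the event that either $U_u$ holds, or there is an $s\in[t,u)$ at which $U_s$ holds and (15) fails. Then
$$\mathbb P(\Lambda_{u+1}\mid\mathcal F_u)\ge(1-\bar\lambda_u)\mathbf 1_{\Lambda_u},\qquad\Lambda_{2t}\subseteq U_{2t}\cup E_t.$$
The numbers $\bar\lambda_s$ are $\mathcal F_t$-measurable, and $\prod_{s=t}^{2t-1}(1-\bar\lambda_s)\ge2^{-\kappa(F)}-C\theta_t$. This proves (c). ∎

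We now combine successive doublings. For $n\ge n_0$, where $n_0$ is a large constant, let
$$H_n=\text{the span of }\{V\in\Omega:Q_{2^n}(V)\ge2^{-3n/4}\}.$$
This set of models is nonempty, by Lemma A.1(c) applied to the most visited model. By Lemmas A.2 and A.1(c), there is $\eta_0>0$ such that $G_{2^{n+1}}(H_n,\eta_0)$ fails with probability at most $C\exp(-c2^{n/4})$.

Call $n$ *regular* if $G_{2^{n+1}}(H_n,\eta_0)$ holds and none of the events $E_{2^n}(F,\eta_0)$, $F\in\mathfrak S$, occurs. Regularity of $n$ is $\mathcal F_{2^{n+1}}$-measurable and implies $H_n\subseteq H_{n+1}$. Moreover,
$$\mathbb P(n\text{ is not regular})\le C\exp(-c2^{n/4}).\tag{16}$$

For $S\in\Omega$, put $\kappa_S=\min\{\kappa(F):F\in\mathfrak S,\ S\notin F\}$. Let $m_S$ be the largest number of members in a chain of nested subspaces attaining this minimum.

**Lemma A.5.** *(a) Let $n_0\le i\le n$ and $F\in\mathfrak S$. Let $J_n$ be the event that $H_i=\dots=H_n=F$ and $i,\dots,n-1$ are regular. Then $\Delta_{2^n}(F)\le C2^{-\gamma(n-i)}$ on $J_n$, and*
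$$\mathbb P(J_n\mid\mathcal F_{2^i})\le C2^{-\kappa(F)(n-i)}.$$

*(b) There is $\eta_1>0$ such that, for all $S\in\Omega$ and $t\ge2$,*
$$\mathbb P(Q_t(S)<\eta_1)\le Ct^{-\kappa_S}(\log t)^{m_S-1}.$$

*Proof.* (a) For $l>i$ we have $J_l\subseteq G_{2^l}(F,\eta_0)$ and $J_{l+1}\subseteq J_l\cap W_{2^l}\setminus E_{2^l}$. Lemma A.4(a) gives $\Delta_{2^{l+1}}\le\frac12\Delta_{2^l}+C2^{-\gamma l}$ on $J_{l+1}$. Iterating proves the first claim. Lemma A.4(b) then gives
$$\mathbb P(J_{l+1}\mid\mathcal F_{2^l})\le\big(2^{-\kappa(F)}+C2^{-\gamma(l-i)}\big)\mathbf 1_{J_l}.$$
The error terms are summable, so multiplying these bounds proves the second claim.

(b) Suppose that $i,\dots,n-1$ are regular and $S\notin H_n$. Then $H_i,\dots,H_n$ runs through a chain $F_1\subsetneq\dots\subsetneq F_l$ of subspaces omitting $S$, with run lengths $d_1+\dots+d_l=n-i+1$. Apply (a) at the start of each run. A given chain with given lengths then has conditional probability, given $\mathcal F_{2^i}$, at most
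$$C\,2^{-\kappa_S(n-i)}\prod_{h=1}^l2^{-(\kappa(F_h)-\kappa_S)d_h}.$$
There are finitely many chains. The sums over those $d_h$ with $\kappa(F_h)>\kappa_S$ are geometric. Once these lengths are fixed, the others can be chosen in at most $n^{m_S-1}$ ways. The total is therefore at most $C2^{-\kappa_S(n-i)}n^{m_S-1}$.

Split according to the smallest $i\in[n_0,n]$ for which $i,\dots,n-1$ are regular. If $i>n_0$, then $i-1$ is not regular, which is an event in $\mathcal F_{2^i}$. By (16),
$$\mathbb P(S\notin H_n)\le C\sum_{i=n_0}^ne^{-c2^{i/4}}2^{-\kappa_S(n-i)}n^{m_S-1}\le C2^{-\kappa_Sn}n^{m_S-1}.$$
If $S\in H_n$ and $n$ is regular, Lemma A.1(a) gives $Q_t(S)\ge c\eta_0=:\eta_1$ for $2^{n+1}\le t\le2^{n+2}$. Another application of (16) finishes the proof. ∎

**Lemma A.6.** *Let $\epsilon=0$ and $F\in\mathfrak S$. Then $\mathbb P(U_t(F))\ge ct^{-\kappa(F)}$ for all $t\ge1$. If $\kappa(F)=0$, then $\Delta_{2^n}(F)\to0$ with positive probability.*

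*Proof.* Put $\eta=\frac12\min_{V\in F}q_F(V)$. For a large $n_1$ and $n\ge n_1$, define the decreasing events
$$\Gamma_n=U_{2^n}\cap\{\Delta_{2^l}\le2^{-\gamma l/2}\text{ for }n_1\le l\le n\}.$$
There are paths in $\Omega\cap F$ with $\Delta_t=O(1/t)$, so $\mathbb P(\Gamma_{n_1})>0$. Since $r^{(k,t)}=r_F+O(\Delta_t+1/t)$, we have $\Gamma_n\subseteq G_{2^n}(F,\eta)$.

For large $t$ we have $\frac12t^{-\gamma/2}+Ct^{-\gamma}\le(2t)^{-\gamma/2}$. Parts (a) and (c) of Lemma A.4 therefore give $\Gamma_n\cap U_{2^{n+1}}\setminus E_{2^n}\subseteq\Gamma_{n+1}$, and
$$\mathbb P(\Gamma_{n+1}\mid\Gamma_n)\ge2^{-\kappa(F)}-C2^{-\gamma n/2}>0.$$
Multiplying gives $\mathbb P(\Gamma_n)\ge c2^{-\kappa(F)n}$, which implies both claims. ∎

## Appendix B. Ergodicity and rates of convergence

The proofs below hold for every $K$ and $T$, so they also prove Theorem 5.

*Proof of Theorem 1.* By (16) and the Borel–Cantelli lemma, almost surely all large $n$ are regular. So $H_n$ is eventually nondecreasing, and hence eventually equal to some $F_\infty$. Lemma A.5(a) shows that $\kappa(F_\infty)=0$ and $\Delta_{2^n}(F_\infty)\to0$ almost surely. Lemma A.4(a) extends this convergence to all times.

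Distinct $F\in\mathfrak S$ give distinct $\pi_F$, because $F$ is the span of the support of $\pi_F$. So Lemma A.6 gives $\mathbb P(F_\infty=F)>0$ whenever $\kappa(F)=0$. This proves (a).

If $\kappa>0$, then $F_\infty=F^*$, which is the strong law. Ergodicity follows from Theorem 3(a), whose proof below does not use Theorem 1. If $\kappa=0$, take $F\ne F^*$ with $\kappa(F)=0$, and let $g=\mathbf 1_F$. Then $\hat g_t\to1>\pi(g)$ with positive probability, so the weak law fails. ∎

*Proof of Theorem 3(a).* For every $S\in\Omega$, either $\kappa_S>\kappa$, or $\kappa_S=\kappa$ and $m_S\le m$. By Lemma A.5(b), the event $G_t^*=\{Q_t\ge\eta_1\text{ on }\Omega\}$ therefore satisfies
$$1-\mathbb P(G_t^*)\le C\rho_t.\tag{17}$$
Apply Lemma A.3(b) between times $\lceil t/2\rceil$ and $t$. With (17), it bounds the total variation distance at time $t$ by $C(t^{-1}+\rho_t)$. Since $\sup_{s\ge t}\rho_s\le C\rho_t$, the same bound holds for $d(t)$.

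For the moments, use Lemma A.3(a) with $F=F^*$ and (7) on $G^*_{2^n}$, and the trivial bound elsewhere. For $n\ge1$ and $2^n\le u\le2^{n+1}$, this gives
$$\Big\|\sum_{s=2^n+1}^u(g(X_s)-\pi(g))\Big\|_{L^\nu}\le C\big(2^{n/2}+2^n\rho_{2^n}^{1/\nu}\big).$$
If $\nu>\kappa$, both terms grow at least geometrically in $n$. If $\nu\le\kappa$, the second is at most a constant times the first. In either case, summing over blocks gives $t\,\|\hat g_t-\pi(g)\|_{L^\nu}\le C(\sqrt t+t\rho_t^{1/\nu})$. ∎

*Proof of Theorem 3(b).* By the strong law, $q_s\to q(\cdot;r^*)$ and $P_s\to P_*$ almost surely. All entries of $P_*$ on $\Omega$ are positive. Let $\varphi_s$ be as in Lemma A.3 with $F=F^*$. Then almost surely $\varphi_s\to\varphi_*:=\sum_{i\ge0}P_*^i\bar g$ and $\|\varphi_{s+1}-\varphi_s\|=O(1/s)$.

Put $\eta=\frac12\min_\Omega q(\cdot;r^*)$ and
$$\xi_s=\mathbf 1\{Q_s\ge\eta\text{ on }\Omega\}\big(\varphi_s(X_{s+1})-P_s\varphi_s(X_s)\big).$$
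These are uniformly bounded martingale differences, and the indicator is eventually one. Summation by parts gives $\sum_{s\le t}\bar g(X_s)=\sum_{s\le t}\xi_s+O(\log t)$ almost surely, with a random constant. The strong law also gives
$$\frac1t\sum_{s\le t}\mathbb E[\xi_s^2\mid\mathcal F_s]\to\pi\big(P_*\varphi_*^2-(P_*\varphi_*)^2\big)=\sigma^2(g).\tag{18}$$
For uniformly bounded martingale differences, (18) implies that $t^{-1/2}\sum_{s\le t}\xi_s$ converges in distribution to $N(0,\sigma^2(g))$ (Hall and Heyde, 1980, Corollary 3.1).

If $\kappa>1$, apply part (a) with $2<\nu<2\kappa$. It shows that $\sqrt t(\hat g_t-\pi(g))$ is bounded in $L^\nu$, so the second moments converge. ∎

The lower bound in total variation needs one further observation.

**Lemma B.1.** *Let $P$ be an independence sampler with target $\mu$ on a finite set, and with a proposal $q$ that is positive on the support of $\mu$. For $S,V$ in this support and even $h$,*
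$$P^h(S,V)\ge\mu(V)-\big(1-\min\{q(S),q(V)\}\big)^h.$$

*Proof.* By reversibility and the Cauchy–Schwarz inequality,
$$P^h(V,V)=\mu(V)\sum_{S'}\frac{P^{h/2}(V,S')^2}{\mu(S')}\ge\mu(V).$$
Run chains from $S$ and $V$ with common proposals and common uniform variables. Consider the chain whose starting model has the larger weight $\mu/q$. As long as it rejects, the other chain can only move to models of smaller weight than this one. When it first accepts, the other chain accepts too, and they meet. This happens at the latest when its own starting model is proposed. The coupling inequality gives the claim. ∎

*Proof of Theorem 3(c).* Let $F$ be critical. Some variable $j$ is fixed in $F$ but not in $F^*$, so $0<\pi_j<1$. On $U_t(F)$ we have $f_j^{(t)}\in\{0,1\}$. Lemma A.6 thus gives $e_\nu(t)\ge ct^{-\kappa}$.

For $g(S)=\mathbf 1\{j\in S\}$, the function $\varphi_*$ is not constant. Since $P_*$ has positive entries, (18) shows that $\sigma^2(g)>0$. Part (b) then gives $e_\nu(t)\ge ct^{-\nu/2}$ for large $t$.

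Now let $\kappa<1$, and let $S^\circ\in\Omega$ lie in all critical subspaces. Then $\kappa_{S^\circ}>\kappa$. By Lemma A.5(b), the event $G_t^\circ=\{Q_t(S^\circ)\ge\eta_1\}\supseteq G_t^*$ fails with probability $o(t^{-\kappa})$. Put $h=2\lceil t^{1/4}\rceil$ and
$$Z_s=\mathbb P(X_{s+h}=S^\circ\mid\mathcal F_s)-\pi(S^\circ),\qquad\bar Z=\frac1t\sum_{s=t}^{2t-1}Z_s.$$

By Lemma A.1(b), replacing $P_s,\dots,P_{s+h-1}$ by $P_s$ changes this conditional probability by $O(h^2/t)$. On $U_s(F)$ we have $q_s(\Omega\setminus F)=O(1/t)$, so replacing $P_s$ by $P_{s,F}$ costs a further $O(h/t)$. Apply Lemma B.1 to $P_{s,F}$ on $U_s(F)$, and to $P_s$ elsewhere. On $G_t^\circ\cap\{q_s(X_s)>t^{-1/8}\}$ it gives
$$Z_s\ge\big(\pi_F(S^\circ)-\pi(S^\circ)\big)\mathbf 1_{U_s(F)}-Ct^{-1/2}.$$
Here $\pi_F(S^\circ)>\pi(S^\circ)$, since $S^\circ\in F$ and $\pi(F)<1$. We always have $Z_s\ge-1$, so Lemma A.1(d) yields
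$$\bar Z\ge c\,\mathbf 1_{U_{2t}(F)}-Ct^{-1/(8p)}\qquad\text{on }G_t^\circ.$$

We use this bound only on $G_t^\circ\setminus G_t^*$. On $G_t^*$, Lemma A.3(b) gives $\mathbb E[\bar Z\mid\mathcal F_t]\ge-C/t$. For large $t$, the events $U_{2t}(F)$ and $G_t^*$ are disjoint. Hence, by (17),
$$d(t)\ge\mathbb E\bar Z\ge c\,\mathbb P(U_{2t}(F))-Ct^{-1/(8p)}\rho_t-C/t-o(t^{-\kappa}).$$
By Lemma A.6 and $\kappa<1$, the right-hand side is at least $ct^{-\kappa}$ for large $t$. ∎

## Appendix C. Proofs for the examples of Section 5

*Proof of (4).* By (5), $g(S)=\mathbf 1\{1\in S\}-\pi_1$ is an eigenfunction of $P_s$ with eigenvalue $\lambda(r^{(s)})$, where
$$\lambda(r)=\max\Big\{\frac{\pi_1-r}{\pi_1},\frac{r-\pi_1}{1-\pi_1}\Big\}.$$
Use (10) with $t=\lceil u/2\rceil$ on $G_t^*$, whose complement has probability $o(1/u)$. We obtain
$$u\,\mathbb Eg(X_u)=\sum_{i=1}^{u-t-1}u\,\mathbb E\Big[\mathbf 1_{G_t^*}\big(\lambda(r^{(u-i)})^i-\lambda(r^{(u-i-1)})^i\big)g(X_{u-i})\Big]+o(1).$$
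By (9), the $i$th term is bounded by $Ci(1-\beta)^{i-1}$. Since $\lambda$ is Lipschitz and $\lambda(r^{(s)})\to0$ almost surely, each term with $i\ge2$ tends to zero, and so does their sum.

For $i=1$, we have $u(r^{(u-1)}-r^{(u-2)})=g(X_{u-1})+o(1)$ almost surely. By Theorem 3(b), $u|r^{(u-2)}-\pi_1|\to\infty$ in probability, and each sign of $r^{(u-2)}-\pi_1$ has limiting probability $\frac12$. Also $\mathbb E[g(X_{u-1})^2\mid\mathcal F_{u-2}]\to\pi_1(1-\pi_1)$, because $P_*(S,\cdot)=\pi$. By bounded convergence, the first term tends to
$$\frac{\pi_1(1-\pi_1)}2\Big(\frac1{1-\pi_1}-\frac1{\pi_1}\Big)=\pi_1-\frac12.\qquad∎$$

*Proof of Proposition 6.* Put $\mu_s=1+\sum_jr_j^{(s)}$ and $b=\sqrt{\log t}\ge1$. Since $\epsilon p\le1$, the conditional mean of $|V^{(s+1)}|$ is at most $\mu_s$. For $x\ge\mu_s$, the Chernoff bound gives
$$\mathbb P(|V^{(s+1)}|\ge x\mid\mathcal F_s)\le e^{-x\log(x/\mu_s)+x-\mu_s}\le e^{-2(\sqrt x-\sqrt{\mu_s})^2}.$$
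The second inequality holds because $2v^2\log v-v^2+1-2(v-1)^2$ vanishes at $v=1$ and has derivative $4(v\log v-v+1)\ge0$. So, with probability at least $1-1/t$, we have $|V^{(s)}|\le(\sqrt{\mu_{s-1}}+b)^2$ for all $s\le t$.

Let $y_s=\sqrt z+b+2b\sum_{i=1}^s(L+i)^{-1}$. On this event we show by induction that $\mu_s\le y_s^2$ and $|S^{(s)}|\le(y_s+b)^2$ for $s\le t$. Both hold at $s=0$. If they hold at $s-1$, then $|S^{(s)}|\le(y_{s-1}+b)^2$, whether or not the proposal is accepted. With $\alpha=(L+s)^{-1}$ and $y_{s-1}\ge b\ge1$,
$$\mu_s=(1-\alpha)\mu_{s-1}+\alpha(|S^{(s)}|+1)\le y_{s-1}^2+4\alpha by_{s-1}\le y_s^2.$$
The claim follows from $\sum_{i=1}^t(L+i)^{-1}\le\log(1+t/L)$. ∎
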